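# The best worst-case gap of compact formulations for weighted kidney exchange is linear in the cycle length

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kidney exchange program selects disjoint cycles of at most $k$ patient–donor pairs, usually by integer programming. The linear relaxation of the cycle formulation overestimates the optimum by a factor of at most $k$, and compact formulations with the same bound are known. We ask whether a different model could guarantee substantially more.

For arc weights in $\{0,1\}$ and all sufficiently large $k$, it cannot. There are absolute constants $c,C>0$ such that, for every $n\ge k^C$, some pool of $n$ pairs forces size $2^{n/k^C}$ on every linear or semidefinite formulation with gap at most $ck$. The constraints may depend on the pool, but not on the weights. Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates the optimum within $ck$. Both factors are optimal up to the constant. When all weights equal one we prove hardness within $ck/\log k$, under the same assumption. The main new tool is a dense system of unique shortest paths that intersect like the lines of an affine plane.

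*Keywords:* Kidney exchange, integer programming, integrality gap, extended formulations, hardness of approximation.

## 1. Introduction

A patient who needs a kidney often has a willing donor with whom a transplant is medically impossible. An exchange program collects such pairs in a pool and arranges them in cycles, each donor giving to the patient of the next pair. Because the operations of a cycle must be coordinated, its length is limited to some number $k$. Choosing disjoint cycles of greatest total weight is the *Kidney Exchange Problem* (KEP).

The classical models are the edge and cycle formulations [2, 3], whose sizes grow exponentially with $k$. Constantino, Klimentova, Viana and Rais [1] introduced the first compact models and compared their linear relaxations with the classical ones. The cycle formulation dominated the other three. Dickerson et al. [4] later attained its bound with a compact model.

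These results compare particular models. They leave open how strong a compact model can be. The relaxation of the cycle formulation is always within a factor $k$ of the optimum, but the proof treats cycles as arbitrary sets of size at most $k$. Cycles have more structure, since those that meet can be recombined into others. One could therefore hope for a model with a guarantee of $o(k)$.

We rule this out for the weighted problem. There are absolute constants $c,C>0$ such that the following statements hold for all sufficiently large $k$.

- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the KEP with weights in $\{0,1\}$ cannot be approximated within $ck$ in polynomial time. With unit weights it cannot be approximated within $ck/\log k$ (Theorem 2).
- For every $n\ge k^C$ there is a pool of $n$ pairs on which every linear or semidefinite formulation that is within $ck$ of the optimum, for all $0/1$ weights, has size at least $2^{n/k^C}$. The weights enter only through the objective. No complexity assumption is needed (Theorem 3).

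Thus the best worst-case guarantee of a compact formulation is $\Theta(k)$, and the bound of the cycle formulation attains it. The strongest earlier hardness factor that we know of is $\Omega(k/\log^7k)$, which follows from the work of Guruswami and Lee [6]. Theorem 3 combines our reduction with a recent rank bound of Pelleriti and Pokutta [5].

Section 2 reviews earlier work and Section 3 defines the problem and its formulations. Section 4 constructs the system of paths, and Section 5 builds pools from it. The bounds are proved in Section 6, and Section 7 concludes.

## 2. Literature review

### 2.1. Formulations and their relaxations

The survey [7] describes the models proposed since [1]. The position-indexed model of [4] has $O(kn^3)$ variables and the same relaxation value as the cycle formulation.

For packing arbitrary sets of size $k$, the standard relaxation has gap at most $k-1+1/k$ [8]. Chan and Lau [9] reduce this to $(k+1)/2$ in the unweighted case by adding clique inequalities.

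Lower bounds that apply to all formulations rest on factorizations of slack matrices [10, 11]. Pelleriti and Pokutta [5] obtain exponential bounds for systems of linear equations with a fixed left-hand side, and for stable sets in one graph of bounded degree. Our proof of Theorem 3 uses their general rank bound with a test polynomial of the kind they use for stable sets.

### 2.2. Hardness of approximation

The KEP is NP-hard for $k\ge3$ [2] and APX-complete for $k=3$ [12]. Luo et al. [13] give explicit factors, among them $14/13$ for the weighted problem with general $k$. Guruswami and Lee [6] prove hardness within $\Omega(k/\log^7 k)$ for packing any 2-connected graph on $k$ vertices. Replacing the cliques of their construction by directed cycles gives the same factor for the KEP.

For $k$-set packing, Hazan, Safra and Schwartz [14] proved hardness within $\Omega(k/\log k)$. Lee, Svensson and Thiery [15] reached $k/(12+\varepsilon)$, and the preprint [16] gives $k/(4+\varepsilon)$. The reduction of [15] represents a variable by an affine plane and each of its values by a class of parallel lines. It does not carry over to cycles directly. If the lines are drawn as directed paths, a cycle can change lines at every point, and the intended conflicts disappear.

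We keep the overall plan of [14, 15] and supply a gadget that survives such changes. We also use random sparsification as in [15, 17], and random copies to suppress unintended cycles as in [6].

## 3. Problem definition and formulations

A *pool* is a directed graph $G=(V,A)$ with $n$ vertices, one for each pair. An arc $(i,j)$ means that the donor of $i$ can give to the patient of $j$, and it has a weight $w_{ij}\ge0$. An *exchange* is a set of vertex-disjoint cycles, each with at most $k$ vertices. We write $[m]=\{1,\dots,m\}$, and logarithms have base two.

**Definition.** The KEP asks for an exchange of maximum weight. This weight is denoted $\mathrm{OPT}(w)$.

### 3.1. Cycle formulation

Let $\mathcal C(k)$ be the set of cycles with at most $k$ vertices, and let $w_c$ be the weight of cycle $c$. The relaxation of the cycle formulation is

$$\max\Big\{\sum_{c\in\mathcal C(k)}w_cz_c\ :\ \sum_{c\ni i}z_c\le1\ \ \forall i\in V,\quad z\ge0\Big\}.$$

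### 3.2. General formulations

Since only bounds concern us, we identify a formulation with its relaxation. A *formulation* for $G$ and $k$ consists of a convex set $P$ and an affine map $x:P\to\mathbb R^A$ whose image contains the incidence vector of every exchange.

It is *linear of size $s$* if $P$ is described by linear equations and $s$ linear inequalities. It is *semidefinite of size $s$* if $P$ is described by linear equations and one linear matrix inequality of order $s$. The first kind is a special case of the second.

Its bound is $\mathrm{UB}(w)=\sup_{y\in P}w\cdot x(y)$. Its *gap* is the least $\gamma$ such that $\mathrm{UB}(w)\le\gamma\,\mathrm{OPT}(w)$ for all $w\ge0$.

The set $P$ may depend on $G$ and $k$ in any way. The definition therefore covers the models of [1, 4], their reduction procedures, and any valid inequalities added to them.

## 4. A new system of paths

Let $R\ge2$ and $\Sigma=\{0,\dots,R-1\}$. An *$(R,d,L)$-selector* is a directed graph formed as the union of paths $P(a,i)$, for $a\in\Sigma$ and $i\in[d]$, each with $L$ vertices. We call $P(a,i)$ a *wire* with *label* $a$, and require two properties.

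- **(S1)** Two distinct wires are vertex-disjoint if and only if they have the same label.
- **(S2)** Each wire is the only path with at most $L$ vertices from its first vertex to its last.

By (S1), disjoint wires must agree on a label. By (S2), a path with no spare length cannot evade this rule.

The rows and columns of a directed $d\times d$ grid form an acyclic $(2,d,d)$-selector. Encoding a label in binary, with one grid per bit, costs length about $d\log R$. We now remove the logarithm.

### 4.1. Comparing labels with twelve bits

The first step combines Behrend's sphere [18] with the pair of queries used to decode the Hadamard code, as in [19].

**Lemma 1.** *There are a set $\Omega$ of size $t\le R^{28}$, permutations $\pi_{j,a}$ of $\Omega$, and maps $h_j:\Omega\times\Sigma\to\{0,1\}$, for $j\in[12]$ and $a\in\Sigma$, with the following property. For all $a\ne b$ and all $\omega\in\Omega$, some $j$ satisfies*
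$$h_j(\kappa,a)\ne h_j(\kappa,b),\qquad\text{where }\kappa=\pi_{j,a}(\omega).$$

*Proof.* Take the least $M\ge4$ with $M^{M-3}\ge R$. The vectors in $\{0,\dots,M-1\}^M$ have at most $M^3$ different norms, so we can choose distinct vectors $v_a$, $a\in\Sigma$, of equal norm. For $a\ne b$, the integer
$$\langle v_a,v_a-v_b\rangle=\tfrac12\|v_a-v_b\|^2 \tag{1}$$
lies strictly between $0$ and $M^3$.

Let $\Omega=(\mathbb Z_{M^3})^M\times\{0,1\}^{\{0,\dots,M-1\}}$, so that $t=(2M^3)^M$. If $M=4$, then $t=2^{28}\le R^{28}$. If $M\ge5$, then $t\le(M-1)^{4M}\le(M-1)^{20(M-4)}<R^{20}$.

For $r\in[3]$, let $D_r(u,b)$ be the $r$th base-$M$ digit of $\langle u,v_b\rangle \bmod M^3$. Identify $j\in[12]$ with a triple $(\varepsilon,r,\varepsilon')\in\{0,1\}\times[3]\times\{0,1\}$, and set
$$h_j\big((u,\xi),b\big)=\xi_{D_r(u,b)}.$$
The map $\pi_{j,a}$ first replaces $u$ by $u'=u+\varepsilon v_a$. If $\varepsilon'=1$, it then flips the bit of $\xi$ in position $D_r(u',a)$. Both steps are invertible.

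Fix $a\ne b$ and $\omega=(u,\xi)$. By (1), some $\varepsilon$ gives $\langle u',v_a\rangle\not\equiv\langle u',v_b\rangle \pmod{M^3}$. Hence $D_r(u',a)\ne D_r(u',b)$ for some $r$. Changing $\varepsilon'$ flips exactly one of the bits in these two positions, so one choice of $\varepsilon'$ makes them differ. □

### 4.2. Construction of the selector

**Lemma 2.** *For every $R\ge2$ and $d\ge R^{100}$ there is an $(R,d,L)$-selector with $L\le100d$.*

The construction has three ingredients. Lemma 1 decides which wires meet. Rows and columns traverse twelve planes in opposite orders, so that switching between them wastes length. Finally, a strictly convex drift prevents changes among rows or among columns. Convexity is used in a similar way in [20].

Take $\Omega$ from Lemma 1 and identify it with $\{0,\dots,t-1\}$. Put
$$T=12Rt,\qquad \ell=\lceil d/(Rt)\rceil,\qquad d'=Rt\ell,\qquad H=2t\ell,\qquad g(a)=TR^2a+a^2 .$$
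Then $d\le d'\le2d$ and $0\le g(a)<TR^3$. Also $\ell\ge T^2R^3$, because $Rt\cdot T^2R^3=144R^6t^3\le R^{100}$.

We construct $d'$ wires for each label. Surplus wires can then be deleted without affecting (S1) or (S2).

*Cells and routes.* There is a wire for each $(a,p,\omega,i)\in\Sigma\times[R]\times\Omega\times[\ell]$. It has label $a$ and *class* $p$. There is a set of vertices, the *cell* $[p,p']$, for each $1\le p'\le p\le R$, and distinct cells are disjoint. A wire of class $p$ passes

1. through $[p,p],[p,p-1],\dots,[p,1]$ as a *row*;
2. along a *bridge*, which is a path used by no other wire;
3. through $[R,p],[R-1,p],\dots,[p,p]$ as a *column*.

Consecutive pieces of a wire, here and below, are joined by a single arc.

*Diagonal cells.* Number the wires of class $p$ from $1$ to $d'$. In $[p,p]$, wire number $\nu$ has row vertices at positions
$$(\nu,\nu),(\nu,\nu-1),\dots,(\nu,0)$$
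and column vertices at positions
$$(d'+1,\nu),(d',\nu),\dots,(\nu,\nu),$$
visited in these orders. For $1\le x<y\le d'$, identify the row vertex and the column vertex at $(y,x)$ if wires $x$ and $y$ have different labels. All other vertices of the cell remain distinct.

*Other cells.* When $p'<p$, the vertices of $[p,p']$ are tuples $(j,s,y,x)\in[12]\times\{0,1\}\times[H]\times[H]$. We call $j$ the *plane* and $s$ the *side*. For $\kappa,\omega\in\Omega$ and $z\in[2\ell]$, define the following paths, called *tracks*:
$$\begin{aligned}
\mathrm{Row}(j,s,\kappa,z)&:\quad (j,\ s,\ 2\ell\kappa+z,\ x), && x=1,\dots,H,\\
\mathrm{Col}(j,s,\kappa,\omega,z)&:\quad (j,\ s,\ 2\ell\kappa+y,\ 2\ell\omega+z), && y=1,\dots,2\ell .
\end{aligned}$$
The number $z$ is the *offset* of the track. Distinct row tracks are disjoint, as are distinct column tracks.

The wire $(a,p,\omega,i)$ crosses such a cell as follows.

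- As a row, it follows $\mathrm{Row}(j,h_j(\kappa,a),\kappa,\cdot)$ with $\kappa=\pi_{j,a}(\omega)$, for $j=1,\dots,12$.
- As a column, it takes the planes in the order $j=12,\dots,1$. In plane $j$ it follows $\mathrm{Col}(j,1-h_j(\kappa,a),\kappa,\omega,\cdot)$ for $\kappa=0,\dots,t-1$.

Along its whole route the wire uses $T_p=12(p-1)+12t(R-p)\le T$ tracks. The $\lambda$th of them has offset
$$\ell+i-\lambda\,g(a), \tag{2}$$
which lies in $[2\ell]$.

*Lengths.* Outside its bridge, every wire has $L_0=d'+3+12H(R-1)\le25d'$ vertices. Give each bridge $L_0$ vertices as well. Then $L=2L_0\le100d$.

### 4.3. Proof of Lemma 2

*Potentials.* Consider a non-diagonal cell. Call an arc inside it a row arc or a column arc according to the passage that uses it, and put
$$\varphi=jH+x,\qquad \psi=-jH+y .$$
A row arc either advances along a track or leads from $x=H$ in plane $j$ to $x=1$ in plane $j+1$. In both cases it raises $\varphi$ by one and does not raise $\psi$.

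A column arc either raises $y$ by one within a plane or leads from $y=H$ in plane $j$ to $y=1$ in plane $j-1$. By (2), it never raises $x$. So it raises $\psi$ by one and does not raise $\varphi$.

In particular, no passage repeats a vertex. The row and column of a wire in its diagonal cell are also disjoint, so every wire is a path.

*Property (S1).* Take two distinct wires with label $a$. They do not meet in a diagonal cell or on a bridge. In any other cell there are three cases.

- Both are rows. They then have the same class, and so the same $\lambda$ in plane $j$. The pair consisting of $\pi_{j,a}(\omega)$ and the offset (2) determines $(\omega,i)$. Their tracks therefore differ.
- Both are columns. For given $j$ and $\kappa$ they have the same $\lambda$, and the track again determines $(\omega,i)$.
- One is a row and the other a column. Among the vertices of plane $j$ with $2\ell\kappa<y\le2\ell(\kappa+1)$, the row can use only side $h_j(\kappa,a)$, while the column uses the other side.

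Now take wires with labels $a\ne b$. If they have the same class, they meet in its diagonal cell. Otherwise, let the first be $(a,p,\omega,i)$ and let the second have class $p'<p$. In $[p,p']$ the first is a row and the second a column.

Choose $j$ and $\kappa=\pi_{j,a}(\omega)$ by Lemma 1. Then $h_j(\kappa,a)=1-h_j(\kappa,b)$, so the two tracks with these values of $j$ and $\kappa$ lie on the same side. The row track takes every value of $x$, and the column track takes every $y$ with $2\ell\kappa<y\le2\ell(\kappa+1)$. They share a vertex.

*Property (S2).* Fix a wire $P$ with label $a$ and class $p$, numbered $\nu$ within its class. Let $Q$ be a path with the same ends and at most $L$ vertices.

*Step 1: $Q$ uses exactly one bridge.* Two bridges and the ends of $Q$ would exceed $L$ vertices. Without a bridge, the indices of the current cell cannot increase, so $Q$ would stay in $[p,p]$. Each arc there lowers a coordinate of the position. The ends of $Q$ are distinct vertices at the same position, so this is impossible.

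*Step 2: $Q$ visits the same cells as $P$.* Suppose its bridge belongs to class $p'$. It reaches $[p',1]$ from $[p,p]$, so $p'\le p$. It reaches $[p,p]$ from $[R,p']$, so $p'\ge p$.

Thus $p'=p$. The first cell index is constant before the bridge, and the second is constant after it. Consequently $Q$ enters and leaves each non-diagonal cell as a row before the bridge, and as a column after it.

*Step 3: $Q$ never turns.* A passage that enters and leaves as a row takes $\varphi$ from $H+1$ to $13H$. It has at least $12H$ vertices, with equality only if it uses row arcs alone. The potential $\psi$ gives the corresponding statement for columns.

In the diagonal cell, $Q$ first needs at least $\nu+1$ vertices to reach a position with $x=0$. At the end it needs at least $d'+2-\nu$ vertices to descend from $y=d'+1$. Equality holds only along the row and the column of $P$.

These lower bounds add up to $L_0$, so all of them are attained.

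*Step 4: $Q$ never changes wires.* By Step 3, outside the diagonal cell $Q$ follows $T_p$ whole tracks. The first and last are those of $P$. Indeed, the vertex at $(\nu,0)$ has one outgoing arc, the vertex at $(d'+1,\nu)$ has one incoming arc, and bridges are private.

Each connection between consecutive tracks of $Q$, whether an arc or a bridge, belongs to some wire. Choose such a wire for each connection, and let the labels be $a_1,\dots,a_{T_p-1}$. By (2), connection $\lambda$ lowers the offset by $g(a_\lambda)$. Hence
$$\sum_\lambda g(a_\lambda)=(T_p-1)\,g(a).$$
Both $\sum_\lambda a_\lambda^2$ and $(T_p-1)a^2$ are smaller than $TR^2$. Comparing quotients and remainders modulo $TR^2$ gives
$$\sum_\lambda a_\lambda=(T_p-1)a,\qquad \sum_\lambda a_\lambda^2=(T_p-1)a^2 .$$
Therefore $\sum_\lambda(a_\lambda-a)^2=0$, and every connection belongs to a wire with label $a$. By (S1), the only such wire that meets $P$ is $P$ itself. Induction along the tracks gives $Q=P$. □

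## 5. Adaptation of constraint systems to pools

A *system* has disjoint sets of variables $X_1,\dots,X_q$, called *parts*, where $q\ge2$. It also has a nonempty multiset $E$ of *scopes* in $X_1\times\dots\times X_q$. Each variable $u$ occurs in $\deg(u)$ scopes, with $1\le\deg(u)\le\Delta$.

An *instance* $\Phi$ specifies a set $\Phi_e\subseteq\Sigma^q$ of accepted tuples for each scope $e$. Its value $\mathrm{val}(\Phi)$ is the largest fraction of scopes satisfied by one assignment.

### 5.1. Construction of the pool

Fix an $(R,d,L)$-selector with $d\ge2$, and let $k\ge2q(L+1)$. Put
$$Z=(1+d\Delta R^q)^q,\qquad N=6dZ,\qquad W=N|E| .$$
All random choices below are uniform and independent.

*Selectors.* For each $u\in X_j$, take $N\deg(u)/d$ disjoint copies of the selector, regarded as belonging to part $j$. A *port* of $u$ is one of these copies together with an index in $[d]$. A *slot* of $u$ is a triple $(e,j,z)$, where $e$ contains $u$ and $z\in[N]$. Choose a random bijection from the slots of $u$ to its ports.

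*Circuits.* For each $e\in E$, $\alpha\in\Sigma^q$ and $j\in[q]$, choose a random permutation $\sigma_{e,\alpha,j}$ of $[N]$. For $z\in[N]$, the *circuit* $(e,\alpha,z)$ occupies the slots $(e,j,\sigma_{e,\alpha,j}(z))$, $j\in[q]$. Its $j$th slot determines a selector and an index $i$. In that selector it uses the wire $P(\alpha_j,i)$.

Join these $q$ wires into a cycle by *connectors*, which are paths with new interior vertices. The connector from part $j$ to part $j+1$ has one interior vertex for $j<q$. The connector from part $q$ to part $1$ has $k-qL-(q-1)>k/2$ interior vertices, and its first arc is *marked*.

Every circuit has exactly $k$ vertices. The pool $G$ is the union of the circuits, so it has at most $kWR^q$ vertices. It does not depend on $\Phi$.

Call $(e,\alpha,z)$ *accepted* if $\alpha\in\Phi_e$. The weights $w^\Phi$ equal one on the marked arcs of accepted circuits, and zero elsewhere.

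**Lemma 3.** *Let $B$ be a positive integer with $R^q\le d^B$.*

*(a) For each assignment $y$, the circuits $(e,y|_e,z)$ form an exchange. For every $\Phi$, its weight is $N$ times the number of scopes satisfied by $y$.*

*(b) With probability at least $2/3$, every instance $\Phi$ with $\mathrm{val}(\Phi)\le d^{-2}$ satisfies $\mathrm{OPT}(w^\Phi)\le(B+4)W/d$.*

*Proof.* The circuits in (a) occupy different slots, and so different ports. In the selectors of $u$ they all use the label $y(u)$. They are disjoint by (S1), which proves (a).

For (b), consider a cycle of length at most $k$ that uses a connector. It visits the parts in cyclic order and has room for only one long connector. It therefore has exactly $q$ connectors and one marked arc. Let $c_j$ be the circuit that owns its connector leaving part $j$.

If $c_1=\dots=c_q$, the cycle joins the ends of this circuit's wire in each of $q$ selectors. By (S2) and the length limit, it is the circuit itself. Otherwise we call the cycle *mixed*.

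*Mixed cycles are few.* Call a nonconstant sequence of circuits $(c_1,\dots,c_q)$ *linked* if, for every $j$, the circuits $c_{j-1}$ and $c_j$ use the same selector in part $j$. Indices are taken modulo $q$. Disjoint mixed cycles give different linked sequences.

Two distinct circuits use the same selector in a given part with probability at most $d/N$. If they have the same $(e,\alpha)$, they occupy different slots, and the probability is at most $(d-1)/(N-1)\le d/N$. Otherwise, fix all choices except the permutation of the second circuit in that part. Its slot is then uniform among $N$ slots, of which at most $d$ lead to the selector of the first circuit. Events in different parts are independent.

Fix the set $J=\{j:c_{j-1}\ne c_j\}$. A sequence is determined by its terms $c_j$ with $j\in J$. It can be linked only if the scopes of $c_{j-1}$ and $c_j$ share their variable in part $j$. There are at most $|E|(N\Delta R^q)^{|J|}$ such sequences, and each is linked with probability at most $(d/N)^{|J|}$.

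Summing over $J$, the expected number of linked sequences is at most $|E|Z$. By Markov's inequality, with probability at least $5/6$ there are at most $6|E|Z=W/d$ of them.

*Disjoint accepted circuits are few.* Fix the permutations $\sigma$ and an instance $\Phi$ with $\mathrm{val}(\Phi)\le d^{-2}$. Fix also a labelling $f$ of the $qW/d$ selectors by elements of $\Sigma$. Each slot inherits the label of its selector. Say that the circuit $(e,\alpha,z)$ *matches* if its $j$th slot has label $\alpha_j$ for every $j$.

Put $m=(B+3)W/d$. Let $\mathcal E(\Phi,f)$ be the event that $m$ accepted circuits with pairwise disjoint sets of slots all match. By (S1), if an exchange contains $m$ accepted circuits, then $\mathcal E(\Phi,f)$ holds for some $f$.

Let $p_u$ be the distribution of labels among the selectors of $u$. Suppose first that each slot of $u$ received an independent label from $p_u$. The matching probabilities of the accepted circuits would sum to $N$ times the expected number of scopes satisfied by an assignment drawn from $\prod_up_u$. This sum is at most $W/d^2$. Circuits with disjoint slots would match independently, so $\mathcal E(\Phi,f)$ would have probability at most
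$$\frac{(W/d^2)^m}{m!}\le\Big(\frac{\mathrm e}{(B+3)d}\Big)^m\le d^{-m}.$$

The true distribution of slot labels is this independent one, conditioned on the label frequencies of every $u$ being exactly $p_u$. For one variable the condition has probability at least $(N\Delta+1)^{-R}$, by the standard estimate for types [21, Section 11.1].

There are at most $q|E|$ variables, $2^{R^q|E|}$ instances, and $R^{qW/d}\le d^{BW/d}$ labellings. The probability that some $\mathcal E(\Phi,f)$ occurs is therefore at most
$$\Big(2^{R^q}\,(N\Delta+1)^{qR}\,d^{-3N/d}\Big)^{|E|}. \tag{3}$$
We have $qR\le R^q\le\sqrt Z$ and $d\Delta\le\sqrt Z$. Hence $\log(N\Delta+1)\le\log(7Z^{3/2})\le3\sqrt Z$. Since $3N/d=18Z$, expression (3) is at most $2^{(Z+3Z-18Z)|E|}<1/6$.

With probability at least $2/3$ both estimates hold. An exchange then has at most $W/d$ mixed cycles and fewer than $m$ accepted circuits. Each has weight at most one, and all its other cycles have weight zero. □

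### 5.2. Choice of parameters

Let $K$ be a fixed positive integer. We will start from a system with two or three parts and an alphabet of size at most $d^K$.

For $2\le R\le d$, write each symbol with $\lceil K\log d/\log R\rceil$ digits in base $R$. Replace each variable by its digits, with a separate part for each original part and digit position. Digit strings that encode no symbol are never accepted. This preserves values and degrees. It also gives $R^q\le(Rd^K)^3$, so Lemma 3 applies with
$$B=3(K+1).$$

For large $k$, each of the following choices satisfies $k\ge2q(L+1)$.

- **Weighted choice.** Take $d=\lfloor k/(2\cdot10^5K)\rfloor$, $R=\lfloor d^{1/100}\rfloor$ and the selector of Lemma 2. Then $R\ge d^{1/200}$, so $q\le600K$, while $L\le100d$.
- **Acyclic choice.** Take $d=\lfloor k/(24K\log k)\rfloor$, $R=2$ and the grid. Then $q\le6K\log k$ and $L=d$.

## 6. Relaxations and comparison of the bounds

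We first recall the standard upper bound.

**Theorem 1.** *The cycle formulation has gap at most $k$. For fixed $k$, an exchange within a factor $k$ of the optimum can be found in polynomial time.*

*Proof.* Repeatedly select a heaviest cycle of $\mathcal C(k)$ disjoint from those already selected. Give each vertex of a selected cycle $c$ the price $w_c$, and give all other vertices price zero. Every cycle of $\mathcal C(k)$ meets a selected cycle of at least its weight, so the prices are feasible for the dual of the relaxation. Their sum is at most $k$ times the selected weight. □

### 6.1. Bounds computable in polynomial time

We use the following consequence of the PCP theorem and parallel repetition.

**Theorem A** ([22, 23]). *There is an integer $K$ such that, for every $d\ge2$, it is NP-hard to distinguish value $1$ from value at most $d^{-2}$ for instances with two parts and an alphabet of size at most $d^K$.*

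**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are absolute constants $c>0$ and $k_0$ such that, for each fixed $k\ge k_0$, no polynomial-time algorithm computes for all pools a number $U$ with*

*(i) $\mathrm{OPT}\le U\le ck\cdot\mathrm{OPT}$, when the weights are in $\{0,1\}$; or*

*(ii) $\mathrm{OPT}\le U\le(ck/\log k)\cdot\mathrm{OPT}$, when all weights equal one.*

*In particular, exchanges within these factors cannot be found in polynomial time.*

*Proof.* Take an instance $\Phi$ from Theorem A and construct the pool of Section 5. For fixed $k$ this takes randomized polynomial time.

For (i), use the weighted choice. By Lemma 3, the optimum is at least $W$ if $\mathrm{val}(\Phi)=1$. If $\mathrm{val}(\Phi)\le d^{-2}$, it is at most $(B+4)W/d$ with probability at least $2/3$. Any estimate within a factor smaller than $d/(B+4)=\Omega(k)$ distinguishes the two cases.

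For (ii), use the acyclic choice. Delete the connectors of circuits that are not accepted, and give every remaining arc weight one. If $\mathrm{val}(\Phi)=1$, some exchange has $kW$ transplants.

The selectors are acyclic, so every remaining cycle contains a marked arc of an accepted circuit. If $\mathrm{val}(\Phi)\le d^{-2}$, then with probability at least $2/3$ every exchange has at most $(B+4)W/d$ cycles. It then has at most $k(B+4)W/d$ transplants. The ratio is $d/(B+4)=\Omega(k/\log k)$. □

### 6.2. Bounds from formulations of subexponential size

The *positive semidefinite rank* of a matrix $S$ is the least $r$ for which $S_{xy}=\operatorname{tr}(U_xV_y)$ with positive semidefinite matrices $U_x,V_y$ of order $r$. Suppose a family of linear inequalities is valid for a formulation of size $s$. By the factorization theorem, the matrix of their slacks at the exchanges has positive semidefinite rank at most $s+1$; see [10, 11] and [5, Theorem 2.4].

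A random bit string is *$r$-wise uniform* if any set of at most $r$ of its bits is uniformly distributed. For a function $F$ of bit strings, let $T_{\rho^2}F(z)$ be the expectation of $F$ after each bit of $z$ is flipped independently with probability $(1-\rho^2)/2$.

**Theorem B** (Pelleriti and Pokutta [5, Main Theorem 1]). *There are absolute constants $c_1,c_2>0$ with the following property. Let $x$ and $y$ be uniform on finite sets, and let $\phi(x)$ and $\chi(y)$ be $2D$-wise uniform bit strings of the same length, where $D\ge1$. Let $S_{xy}=F_y(\phi(x))\in[0,1]$, where each $F_y$ is a real polynomial of degree at most $D$. If $\mathbb E_y\,T_{\rho^2}F_y(\chi(y))\le-\theta$ for some $0<\rho<1$ and $\theta>0$, then*
$$\theta\exp\big(c_1D(1-\rho)^{3/2}\big)\le c_2\,(\operatorname{rank}_{\rm psd}S)^2 .$$

**Theorem 3.** *There are absolute constants $c,C>0$ and $k_0$ with the following property. For all $k\ge k_0$ and $n\ge k^C$, there is a pool with $n$ pairs such that every linear or semidefinite formulation satisfying*
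$$\mathrm{UB}(w)\le ck\cdot\mathrm{OPT}(w)\qquad\forall w\in\{0,1\}^A$$
*has size at least $2^{n/k^C}$.*

*Proof.* Use the weighted choice with $K=3$, so that $B=12$. Put
$$\mu=\lceil\log(6d^2)\rceil,\qquad \Delta_0=7\mu d^2,\qquad D=\lfloor n_0/(200\Delta_0^2)\rfloor,$$
where $n_0$ will be chosen at the end. For large $k$ we have $2^\mu\le d^3$.

*The system.* Take three parts with $n_0$ variables each, and draw $\Delta_0n_0$ scopes independently and uniformly. Call a set of scopes *even* if it contains every variable an even number of times. The size $r$ of such a set is even, and the set uses at most $r/2$ variables in each part. For even $r$ with $2\le r\le2D$, the expected number of even sets of size $r$ is at most
$$\binom{\Delta_0n_0}{r}\left[\binom{n_0}{r/2}\Big(\frac r{2n_0}\Big)^{r}\right]^3\le\Big(5\Delta_0\sqrt{r/n_0}\Big)^r\le2^{-r}.$$
These bounds sum to at most $1/3$.

Delete each scope that contains a variable of degree greater than $100\Delta_0$. Each variable of a given scope has expected degree at most $2\Delta_0$, so the scope is deleted with probability at most $3/50$. More than half of the scopes are deleted with probability at most $6/50$.

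We can therefore fix a system with $m\ge\Delta_0n_0/2$ scopes, degrees at most $100\Delta_0$, and no nonempty even set of size at most $2D$. Discard its unused variables.

*The instances.* Variables take values in $\mathbb F_2^\mu$. For an assignment $x$, let $(\Gamma x)_e$ be the sum of the three values in scope $e$. Since there are no small even sets, any set of at most $2D$ bits of $\Gamma x$ consists of linearly independent functions of $x$. For uniform $x$, the string $\Gamma x$ and all its translates are thus $2D$-wise uniform.

Choose $\beta\in(\mathbb F_2^\mu)^m$ uniformly. By the Chernoff bound, a fixed assignment $y$ satisfies at least $m/d^2$ of the equations $(\Gamma y)_e=\beta_e$ with probability at most
$$(\mathrm e\,2^{-\mu}d^2)^{m/d^2}\le2^{-m/d^2}\le2^{-3.5\mu n_0}.$$
There are at most $2^{3\mu n_0}$ assignments. Fix $\beta$ for which none of them does so.

For each assignment $x$, let $\Phi^x$ be the instance with equations $(\Gamma y)_e=\beta_e+(\Gamma x)_e$ in the unknown $y$. Translating $y$ by $x$ shows that $\mathrm{val}(\Phi^x)\le d^{-2}$.

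*The pool.* Split the alphabet as in Section 5.2, and fix a pool satisfying the conclusion of Lemma 3(b). Write $w^x$ for the weights of $\Phi^x$. Then $\mathrm{OPT}(w^x)\le16W/d$ for every $x$.

Choose $c$ so that $ck\le d/32$. A formulation as in the theorem, of size $s$, then has $\mathrm{UB}(w^x)\le W/2$ for every $x$. By Lemma 3(a), the slack of this inequality at the exchange of assignment $y$, divided by $W$, is
$$S_{xy}=F_y(\beta+\Gamma x),\qquad F_y(z)=\frac12-\frac1m\big|\{e:z_e=(\Gamma y)_e\}\big| .$$
Thus $\operatorname{rank}_{\rm psd}S\le s+1$. The entries of $S$ lie in $[0,1]$, and $F_y$ has degree at most $\mu$ in the bits of $z$.

For $\rho=1-1/(4\mu)$,
$$T_{\rho^2}F_y(\Gamma y)=\frac12-\Big(\frac{1+\rho^2}2\Big)^\mu\le\frac12-\rho^\mu\le-\frac14 .$$
If $D\ge\mu$, Theorem B with $\phi(x)=\beta+\Gamma x$ and $\chi(y)=\Gamma y$ gives
$$(s+1)^2\ge\frac1{4c_2}\exp\big(c_1D(4\mu)^{-3/2}\big). \tag{4}$$

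*The size.* Here $q\le1800$, so $\Delta_0$, $R^q$ and $N$ are bounded by fixed powers of $k$. The pool has at most $k^{C_1}n_0$ vertices, for an absolute constant $C_1$. Take $n_0=\lfloor n/k^{C_1}\rfloor$ and add isolated pairs to reach $n$.

There is an absolute constant $C_2$ such that $n\ge k^{C_2}$ implies both $D\ge\mu$ and $D(4\mu)^{-3/2}\ge n/k^{C_2}$. With $C=C_2+1$ and $k$ sufficiently large, (4) gives $s\ge2^{n/k^C}$. □

**Remark 1.** *For fixed $k$, the exponent in Theorem 3 has the right order in $n$.*

*Proof.* Take the acyclic network whose nodes are the subsets of $V$. For each subset $S$ and each $c\in\mathcal C(k)$ disjoint from it, add an arc from $S$ to its union with the vertices of $c$. Join every node to a sink. Paths from $\emptyset$ to the sink describe exactly the exchanges. Unit flows therefore give a formulation with gap one and size at most $2^n(1+|\mathcal C(k)|)$. □

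**Remark 2.** *Theorems 2(i) and 3 hold when the objective is the number of transplanted patients from a specified priority group.*

*Proof.* A marked arc is the only arc entering its head. Take the heads of the arcs of weight one as the group. □

## 7. Conclusions

For the weighted KEP, the best worst-case gap of a compact linear or semidefinite formulation is $\Theta(k)$. Theorem 1 and the compact model of [4] give the upper bound, and Theorem 3 gives the lower bound. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time approximation factor for fixed $k$ is also $\Theta(k)$.

The pools we construct are adversarial and our constants are far from optimized. The results are compatible with the very small gaps observed in [1], and they give no information for $k=3$.

One question remains open for unit weights, where the best factor lies between $\Omega(k/\log k)$ and $k$, under the same assumption. The selector of Lemma 2 is not acyclic. Its internal cycles are harmless when their weight is zero, but they count when every transplant does. An acyclic $(R,d,O(d))$-selector with $R=d^{\Omega(1)}$ would close the gap through the proof of Theorem 2(ii).
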